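# The Limits of Weak Non-Negativity: Sound Template Languages for Lazy Supermartingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy supermartingales certify almost-sure ω-regular properties without being globally non-negative. They are unsound in general, but Takisaka, Qing and Zhang proved them sound for polynomial templates under bounded-support sampling. We determine how far this template class can be enlarged, among languages of locally bounded Borel functions closed under sums, products and affine substitution. If the language is also closed under polynomial substitution, no enlargement is possible. Under one explicit distribution on the dyadic rationals, *every* non-polynomial member yields a lazy termination certificate for a loop, with measurable updates, that terminates with arbitrarily small probability. Without polynomial substitution, soundness for all bounded-support distributions is equivalent to an equicontinuity condition. It follows that polynomials can be soundly combined with exp, sin, tanh and SiLU of affine arguments, but not with GELU or with any non-smooth univariate function.

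## 1 Introduction

**Background: soundness that depends on the template.** A ranking supermartingale (RSM) is a non-negative function of the program state whose expected value drops by a constant at each step [6]. Streett supermartingales (SSMs) carry this idea from termination to ω-regular properties [2, 12]. Their *lazy* variants [18, 19] may take negative values, which makes them easier to synthesize.

The price is that soundness now depends on the form of the certificate. A very rare and very negative value can supply all of the required decrease while the program makes no progress. Takisaka, Zhang, Wang and Liu [18] ruled this out for linear templates under assumptions on the program. Takisaka, Qing and Zhang [19] did so for polynomial templates, with arbitrary measurable updates and arbitrary bounded-support sampling. To our knowledge, this is the largest template class for which lazy certificates have been proved sound.

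**Challenge: what comes after polynomials?** Non-negative certificates are also sought among neural networks [1] and exponential expressions [20], so one would like to admit such functions in lazy templates. Some of them cannot be admitted. Consider this variant of the counterexample in [7, 18, 19].

```
    x ← 1;  z ← 1/2;  a ← 24;
ℓ0: while x ≥ z do
        (z, a) ← (z/2, 4a);
ℓ1:     x ~ Unif[0,1]
    od
```

Put $\eta_{\ell_0}=2-a\max\{z-x,0\}$ and $\eta_{\ell_1}=0$. While the guard holds, the assignment takes $\eta$ from $2$ to $0$. Since $az^2=6$ throughout, the sampling step takes it from $0$ to $2-az^2/2=-1$ in expectation. So $\eta$ is a lazy RSM, although the loop terminates with probability at most $\frac14+\frac18+\dots=\frac12$.

This example uses the flat piece of $\max$ and says nothing about analytic functions. Universal approximation [13] does not settle the matter either. A certificate is one expression of fixed size, and expressions of fixed size are often far from universal [22].

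**Contributions.** A *template language* is a class of locally bounded Borel functions that contains the polynomials and is closed under sums, products and affine substitution. We call it *sound* if its lazy SSMs are valid certificates under all bounded-support sampling distributions. We prove three results.

1. *Polynomials are maximal.* Among template languages closed under polynomial substitution, only the polynomials are sound (Theorem 5.1). One explicit distribution $p^*$ defeats all the others, already for termination and one-dimensional certificates. If the language contains a continuous, non-oscillating, non-polynomial function of one variable, then $\mathrm{Unif}[0,1]$ defeats it too (Theorem 5.2).
2. *An exact criterion.* An arbitrary template language is sound if and only if the normalized one-variable slices of each template are equicontinuous on every compact set (Theorem 6.1). Relative well-behavedness, the hypothesis introduced in [19], is then necessary as well as sufficient, when both it and soundness are required for all bounded-support distributions.
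3. *A larger sound language.* With affine arguments, many transcendental functions can be added simultaneously (Theorem 6.4). Functions that are not $C^\infty$ never can (Corollary 6.2).

**Table 1.** The effect of adjoining a function $\varphi$ to polynomial templates.

| $\varphi$ | Affine arguments | Polynomial arguments |
|---|---|---|
| polynomial | sound [19] | sound [19] |
| exp, tanh, arctan, softplus, SiLU | sound | fails under $p^*$ and $\mathrm{Unif}[0,1]$ |
| sin, cos | sound | fails under $p^*$ |
| ReLU, Gaussian, GELU | unsound | fails under $p^*$ and $\mathrm{Unif}[0,1]$ |
| any other locally bounded Borel function | see Theorem 6.1 | fails under $p^*$ |

Two points about scope should be kept in mind. The negative results use products, so they do not concern plain feed-forward networks. Also, our general counterexamples read parameters from a table, which the measurable updates of [19] permit.

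Section 2 explains the main ideas and Section 3 fixes definitions. Section 4 builds the counterexample programs. Section 5 proves maximality, and Section 6 treats affine substitution. Sections 7 and 8 discuss related work and conclude.

## 2 Summary of Technical Key Points

### 2.1 From Spikes to False Certificates

Let $x$ be the sampled variable of a template $g(x,y)$. The program controls $y$, so it can choose a different slice $g(\cdot,y)$ in each iteration. Suppose it can make the mean of $g^2$ come mostly from an event of tiny probability. We call this a *spike*. After scaling, $2-ag^2$ has mean $-1$ but is negative only on that event. Spikes with summable probabilities therefore give a false certificate.

Spikes arise in different ways. The slices of $e^{yx}$ concentrate at an endpoint. The slices of $\sin(yx)$ do not, but $\sin(2^j\pi x)$ vanishes on all binary fractions with at most $j$ digits. It is thus a spike for a distribution that occasionally outputs longer fractions. Our $p^*$ is of this kind.

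### 2.2 Why One Distribution Detects Every Non-Polynomial

If nothing spikes under $p^*$, then the values of $x\mapsto f(bx+c)$ at a fixed finite set of points control its values on a grid of $N$ points. The loss is only polylogarithmic in $N$, because $p^*$ gives fine grids a large weight.

Now view $f(bx+c)$ as a function of $(b,c)$, one for each grid point $x$. By this control, most of these $N$ functions lie close to a space of polylogarithmic dimension. But they vary along $N$ different directions, so their rapidly oscillating parts are almost orthogonal. Those parts must therefore be negligible.

This gives equicontinuity at every scale. Equicontinuity implies that each finite difference lowers the growth exponent of $f$ by one. Some finite difference then vanishes, and $f$ is a polynomial.

## 3 Preliminaries

**Notations.** We write $\|f\|_K=\sup_{x\in K}|f(x)|$, and $\|f\|_{[R]}$ when $K=[-R,R]$. We put $f^\pm=\max\{\pm f,0\}$ and $\Delta_hf(t)=f(t+h)-f(t)$. The *slices* of $g:\mathbb R^k\to\mathbb R$ are the functions $g_y=g(\cdot,y)$ for $y\in\mathbb R^{k-1}$.

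### 3.1 Program MDPs and Lazy Supermartingales

We use the *program MDPs* of [19, Definition 3.1]. The state space is $S=L\times\mathbb R^n$, with $L$ a finite set of locations. For each state $s$ and action $\alpha$, the transition $P(s,\alpha)$ randomizes at most one component, either the location or one variable. It does so with one of finitely many fixed distributions. The other components are measurable functions of $(s,\alpha)$. The distributions used for variables are the *sampling distributions*.

A run satisfies a *Streett pair* $(S_{\mathsf{Fin}},S_{\mathsf{Inf}})$ of disjoint measurable sets if it visits $S_{\mathsf{Fin}}$ finitely often or $S_{\mathsf{Inf}}$ infinitely often. As in [19], almost-sure satisfaction refers to all initial states and deterministic schedulers.

**Definition 3.1 ([19, Definition 5.1]).** A measurable $\eta:S\to\mathbb R$ is a *lazy SSM* if, for some invariant $\mathsf{Inv}$ and non-increasing $\gamma:[0,\infty)\to(0,\infty)$, the following hold for all $s\in\mathsf{Inv}$ and all actions $\alpha$.

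- If $s\in S_{\mathsf{Fin}}$, then $\eta(s)\ge0$ and $\int\eta\,dP(s,\alpha)\le\eta(s)-\gamma(\eta(s))$.
- If $s\notin S_{\mathsf{Fin}}\cup S_{\mathsf{Inf}}$, then $\int\eta\,dP(s,\alpha)\le\eta(s)$. If moreover $\eta(s)<0$, then $P(s,\alpha)(\eta<0)=1$.

A *lazy RSM* for an absorbing set $T$ of terminal states is a lazy SSM for $(S\setminus T,T)$ with $\gamma\equiv1$. For a while loop, $T$ consists of the states at the loop head that violate the guard.

### 3.2 Template Languages

**Definition 3.2.** A *template language* $\mathcal G$ is a set of Borel functions $\mathbb R^k\to\mathbb R$, of varying arity $k$ and bounded on bounded sets, such that:

- $\mathcal G$ contains all polynomials and is closed under sums and products;
- $g\circ A\in\mathcal G$ for every $g\in\mathcal G$ and every affine map $A$.

It is *polynomially closed* if the second condition holds for all polynomial maps $A$. A certificate $\eta$ is *in* $\mathcal G$ if $\eta_\ell=\eta(\ell,\cdot)\in\mathcal G$ for each $\ell\in L$.

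**Definition 3.3.** The language $\mathcal G$ is *sound* if every program MDP that has bounded-support sampling distributions and a lazy SSM in $\mathcal G$ satisfies the corresponding Streett pair almost surely.

It *fails under* $p$ if, for every $\varepsilon>0$, some while loop has a lazy RSM in $\mathcal G$ and terminates with probability at most $\varepsilon$. The loop must have no nondeterminism, and sampling from $p$ must be its only source of randomness.

## 4 Spiking Templates and Their Counterexamples

All our negative results rest on the following notion.

**Definition 4.1.** A template $g$ *spikes* under a bounded-support distribution $p$ if, for every $\varepsilon>0$, there are a Borel set $E$ and a parameter $y$ with
$$p(E)\ge1-\varepsilon\qquad\text{and}\qquad\int g_y^2\,dp>3\|g_y\|_E^2 .$$

**Proposition 4.2.** *If some $g\in\mathcal G$ spikes under $p$, then $\mathcal G$ fails under $p$.*

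*Proof.* Fix $\varepsilon>0$. For $n\ge1$, take $E_n$ and $y_n$ as in Definition 4.1 with $\varepsilon2^{-n}$ in place of $\varepsilon$. Put $a_n=3/\int g_{y_n}^2\,dp$; the integral is positive and finite. Consider the loop

```
    (x, y, a, n) ← 0;
ℓ0: while a·g(x,y)² ≤ 1 do
        (y, a, n) ← (y_{n+1}, a_{n+1}, n+1);
ℓ1:     x ~ p
    od
```

As invariant, take $n\in\mathbb N$, together with $n\ge1$ and $(y,a)=(y_n,a_n)$ at $\ell_1$. Let $\eta_{\ell_0}=2-a\,g(x,y)^2$ and $\eta_{\ell_1}=0$. Both lie in $\mathcal G$.

At a non-terminal state at $\ell_0$ we have $\eta\ge1$, and the next value is $0$. At $\ell_1$ we have $\eta=0$, and the next value has mean $2-3=-1$. So $\eta$ is a lazy RSM.

On $E_n$ we have $a_ng_{y_n}^2<1$. The loop therefore exits after the $n$-th sample with probability at most $\varepsilon2^{-n}$, and terminates with probability at most $\varepsilon$. ∎

A discrete distribution has finite sets of atoms with mass arbitrarily close to $1$. Hence, if $g$ does not spike under a discrete $p$, there is a finite non-empty set $F$ of atoms with
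$$\int g_y^2\,dp\le3\|g_y\|_F^2\qquad\text{for all }y.\tag{1}$$

## 5 Polynomial Templates and Their Maximality

This section proves the main result in four parts.

- We define $p^*$ and state the two lower bounds (Theorems 5.1 and 5.2).
- We show that the absence of spikes under $p^*$ forces equicontinuity (Lemma 5.3).
- We derive a Markov-type inequality (Lemma 5.4).
- We prove the two theorems.

### 5.1 The Distribution $p^*$ and the Main Theorems

Let $G_j=\{i2^{-j}:0\le i<2^j\}$, and define
$$p^*=\sum_{j\ge1}\frac1{j(j+1)}\,\mathrm{Unif}(G_j).$$
A sample is a uniformly random binary fraction with $\lfloor1/U\rfloor$ digits, where $U\sim\mathrm{Unif}[0,1]$. The atoms are the dyadic rationals in $[0,1)$.

**Theorem 5.1.** *A polynomially closed template language that contains a non-polynomial function fails under $p^*$. Consequently, the polynomials form the only sound polynomially closed template language.*

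Call $\varphi:\mathbb R\to\mathbb R$ *non-oscillating* if, for each $k\ge0$, there is $t_k$ such that $\varphi$ is $C^k$ and $\varphi^{(k)}$ is monotone on each of $(-\infty,-t_k]$ and $[t_k,\infty)$. Every function definable in an o-minimal expansion of the real field has this property [8]. This covers all functions built from arithmetic, $\max$, $\exp$ and $\log$ [21]. The property passes to antiderivatives, which covers arctan and GELU.

**Theorem 5.2.** *A polynomially closed template language that contains a continuous, non-oscillating, non-polynomial $\varphi:\mathbb R\to\mathbb R$ fails under $\mathrm{Unif}[0,1]$.*

### 5.2 Equicontinuity at Every Scale

For $R>0$ and $\delta\in(0,1)$, we consider the following property of a function $f$:
$$|f(s)-f(t)|\le\tfrac12\|f\|_{[R]}\qquad\text{whenever }s,t\in[-R,R]\text{ and }|s-t|\le\delta R.\tag{2}$$

**Lemma 5.3.** *Let $\mathcal G$ be polynomially closed, and suppose that none of its members spikes under $p^*$. Then for each $g\in\mathcal G$ there is $\delta\in(0,1)$ such that every slice of $g$ is continuous and satisfies (2) for all $R>0$.*

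*Proof.* Let $\mathcal A$ be the set of functions $x\mapsto a\,g_y(bx+c)$, and let $\mathcal H=\{f-f':f,f'\in\mathcal A\}\supseteq\mathcal A$. Both sets are invariant under scalar multiplication and affine changes of $x$. The members of $\mathcal H$ are the slices of a single template in $\mathcal G$. By (1), there is a finite set $F$ of atoms with
$$\int f^2\,dp^*\le3\|f\|_F^2\qquad(f\in\mathcal H).\tag{3}$$

*Step 1: two pointwise bounds.* Choose an atom $x_*>\max F$. By (3), $f(x_*)^2\le C\|f\|_F^2$ for all $f\in\mathcal H$, where $C=3/p^*(\{x_*\})$.

Applied to $x\mapsto f(tx/x_*)$, this gives $f(t)^2\le C\|f\|_{[\kappa|t|]}^2$ with $\kappa=\max F/x_*<1$. Iterating finitely often, we obtain a constant $C_1$ with
$$\|f\|_{[2]}\le C_1\|f\|_{[1/2]}\qquad(f\in\mathcal H).\tag{4}$$

Applied to $x\mapsto f(t+b(x-x_*))$, it gives $f(t)^2\le C\sum_{z\in F}f(t+b(z-x_*))^2$. Average over $b\in[0,\frac12]$. Since $0<x_*-z<1$, we obtain a constant $C_2$ with
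$$\|f\|_{[1/2]}^2\le C_2\int_{-1}^1f^2\qquad(f\in\mathcal H).\tag{5}$$

*Step 2: the set $\mathcal B=\{f\in\mathcal A:\|f\|_{[2]}\le1\}$ is relatively compact in $L^2[-1,1]$.* Take a sequence $f_k\in\mathcal B$. After passing to a subsequence, it converges weakly in $L^2[-2,2]$ to some $f_\infty$ with $|f_\infty|\le1$. Put $v_k=f_k-f_\infty$. We show that $\int_{-1}^1v_k^2\to0$.

Give $\Omega=[0,1]\times[-2,1]$ the uniform probability measure. In this step, unmarked norms and inner products are those of $L^2(\Omega)$. For $x\in[0,1)$ define
$$r_{k,x}(b,c)=f_k(bx+c),\qquad\rho_{k,x}(b,c)=v_k(bx+c).$$
The argument $bx+c$ lies in $[-2,2]$, so $|r_{k,x}|\le1$ and $|\rho_{k,x}|\le2$.

The random variable $bx+c$ has a bounded density, which equals $\frac13$ on $[-1,1]$. Since $v_k\to0$ weakly, as $k\to\infty$ we have
$$\langle r_{k,x},\rho_{k,x}\rangle=\|\rho_{k,x}\|^2+o(1)\ge\tfrac13\int_{-1}^1v_k^2+o(1).\tag{6}$$
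For $x\ne x'$, the pair $(bx+c,\,bx'+c)$ has a bounded density $\pi$ on $[-2,2]^2$. For each $s$ we have $\int v_k(t)\pi(s,t)\,dt\to0$. Dominated convergence gives
$$\langle\rho_{k,x},\rho_{k,x'}\rangle=\iint v_k(s)v_k(t)\pi(s,t)\,dt\,ds\to0.\tag{7}$$

Fix integers $j,m\ge1$, and cut $[-1,1]$ into $m$ intervals of length $2/m$. Partition $\Omega$ into at most $m^{|F|}$ Borel cells, according to which intervals contain the values $r_{k,z}$ for $z\in F$. Let $\Pi_k$ be the orthogonal projection onto the functions that are constant on each cell. Its rank is at most $m^{|F|}$.

If $\omega$ and $\omega'$ lie in one cell, then $x\mapsto r_{k,x}(\omega)-r_{k,x}(\omega')$ belongs to $\mathcal H$ and has absolute value at most $2/m$ on $F$. By (3), its mean square over $G_j$ is at most $12j(j+1)/m^2$. Fix a representative $\omega'$ in each cell and integrate over $\omega$. Since $\Pi_k$ gives the best approximation by cellwise constant functions,
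$$2^{-j}\sum_{x\in G_j}\|r_{k,x}-\Pi_kr_{k,x}\|^2\le\frac{12j(j+1)}{m^2}.\tag{8}$$

By (7), the Gram matrix of $(\rho_{k,x})_{x\in G_j}$ has operator norm at most $5$ for large $k$. Then $\sum_{x\in G_j}\langle\rho_{k,x},e\rangle^2\le5$ for every unit vector $e$. Summing over an orthonormal basis of the range of $\Pi_k$ gives
$$2^{-j}\sum_{x\in G_j}\|\Pi_k\rho_{k,x}\|^2\le5m^{|F|}2^{-j}.\tag{9}$$

Dropping indices, we have
$$\langle r,\rho\rangle=\langle r-\Pi r,\rho\rangle+\langle r,\Pi\rho\rangle\le2\|r-\Pi r\|+\|\Pi\rho\|.$$
Average this over $x\in G_j$, and use (6), (8), (9) and the Cauchy–Schwarz inequality:
$$\tfrac13\limsup_{k\to\infty}\int_{-1}^1v_k^2\le\frac{2\sqrt{12j(j+1)}}m+\sqrt{5m^{|F|}2^{-j}}.$$
The left side does not depend on $j$ or $m$. With $m=j^2$ and $j\to\infty$, the right side tends to $0$.

*Step 3: conclusion.* Let $f\in\mathcal A$, and apply (5) to $\Delta_hf\in\mathcal H$. Translation is continuous in $L^2$, so $f$ is continuous on $[-\frac12,\frac12]$. By affine invariance it is continuous everywhere.

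By Step 2 and (5), $\mathcal B$ is totally bounded in $C[-\frac12,\frac12]$, and hence equicontinuous there. By (4), every $f\in\mathcal A$ with $\|f\|_{[1/2]}\le1$ lies in $C_1\mathcal B$. So a single $\delta$ gives (2) for $R=\frac12$ and all $f\in\mathcal A$. Rescaling $x$ gives (2) for every $R$. ∎

### 5.3 A Markov-Type Inequality

**Lemma 5.4.** *Let $h>0$ and let $\psi$ be locally bounded. If $\Delta_h\psi$ is continuous and satisfies (2) for $R$ and $\delta$, then*
$$\|\Delta_h\psi\|_{[R]}\le\frac{4h}{\delta R}\,\|\psi\|_{[R+h]}.$$

*Proof.* Let $M=\|\Delta_h\psi\|_{[R]}$. Choose an interval $[t_0,t_0+\delta R]\subseteq[-R,R]$ containing a point where $|\Delta_h\psi|=M$. By (2), on this interval $\Delta_h\psi$ has constant sign and absolute value at least $M/2$. With $m=\lfloor\delta R/h\rfloor+1$,
$$2\|\psi\|_{[R+h]}\ge|\psi(t_0+mh)-\psi(t_0)|=\Big|\sum_{i=0}^{m-1}\Delta_h\psi(t_0+ih)\Big|\ge\frac{\delta R}h\cdot\frac M2.\qquad∎$$

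### 5.4 Proofs of Theorems 5.1 and 5.2

We use Fréchet's classical theorem: a continuous $f$ with $\Delta_h^{D+1}f=0$ for all $h>0$ is a polynomial of degree at most $D$. Indeed, $f$ agrees with such a polynomial on each grid $2^{-j}\mathbb Z$, and these polynomials coincide because they agree on $\mathbb Z$.

*Proof of Theorem 5.1.* Suppose $\mathcal G$ does not fail under $p^*$. By Proposition 4.2, Lemma 5.3 applies. Let $g\in\mathcal G$, with its constant $\delta$.

Taking $s=(1-\delta)t$ in (2) gives $\|g_y\|_{[R]}\le2\|g_y\|_{[(1-\delta)R]}$. So there is an integer $D\geq0$, independent of $y$, such that each slice satisfies $\|g_y\|_{[R]}=O(R^D)$ as $R\to\infty$.

Fix $y$ and $h>0$. Each $\Delta_h^kg_y$ is a univariate member of $\mathcal G$, so it satisfies (2) for all $R$ with some $\delta_k$. Lemma 5.4 and induction on $k$ give
$$\|\Delta_h^kg_y\|_{[R]}=O(R^{D-k}).$$
For $k=D+1$, the left side is non-decreasing in $R$ and tends to $0$. Hence $\Delta_h^{D+1}g_y=0$, and every slice is a polynomial of degree at most $D$.

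Lagrange interpolation now gives $g(x,y)=\sum_{i=0}^DL_i(x)\,g(i,y)$ with fixed polynomials $L_i$. Each $g(i,\cdot)$ is a constant or a member of $\mathcal G$ of smaller arity. By induction on arity, $g$ is a polynomial.

Soundness of the polynomials is [19, Proposition 4.9 and Theorem 5.2]. It also follows from Theorem 6.4 below. ∎

*Proof of Theorem 5.2.* By Proposition 4.2, it suffices to find a spiking template. Let $\varepsilon\in(0,1)$.

*Case 1: $\varphi(t)=O(|t|^D)$ as $|t|\to\infty$, for some integer $D\ge0$.* We claim that $\varphi^{(k)}(t)=O(|t|^{D-k})$ for all $k$. The function $\varphi^{(k+1)}$ is eventually monotone and of constant sign. So for large $t$, $|\varphi^{(k+1)}(t)|$ is at most its average over $[t/2,t]$ or over $[t,2t]$. Both averages are $O(t^{D-k-1})$ by the claim for $k$. Negative $t$ is symmetric, and the claim follows by induction.

By Fréchet's theorem, $\psi=\Delta_h^{D+1}\varphi$ is non-zero for some $h>0$. By the claim and the mean value theorem, $\psi(t)=O(1/|t|)$. Thus $I=\int_{\mathbb R}\psi^2$ lies in $(0,\infty)$. Let
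$$g(x,b)=\psi\big(b(x-\tfrac12)\big),\qquad E=\{x\in[0,1]:|x-\tfrac12|\ge\varepsilon/2\}.$$
As $b\to\infty$, we have $\int_0^1g_b^2\sim I/b$ and $\|g_b\|_E^2=O(b^{-2})$. So $g$ spikes.

*Case 2: $\varphi$ is not polynomially bounded.* After a reflection, a translation and a change of sign, we may assume that on $[0,\infty)$ it is positive, non-decreasing and not polynomially bounded. The ratio $\varphi((1-\frac\varepsilon2)b)/\varphi((1-\varepsilon)b)$ is unbounded over $b>0$, since a bound would iterate to polynomial growth. Choose $b$ so that its square exceeds $6/\varepsilon$. For $g(x,b)=\varphi(bx)$ and $E=[0,1-\varepsilon]$,
$$\int_0^1g_b^2\ge\tfrac\varepsilon2\,\varphi\big((1-\tfrac\varepsilon2)b\big)^2>3\|g_b\|_E^2.$$
So $g$ spikes. ∎

## 6 From Polynomial to Affine Substitution

The counterexamples of Section 5 let a program variable rescale the argument of a non-polynomial function. We now drop polynomial closure.

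- We characterize all sound template languages (Theorem 6.1).
- We exclude non-smooth functions (Corollary 6.2) and exhibit a sound language far larger than the polynomials (Theorem 6.4).

### 6.1 An Exact Criterion for Soundness

Following [19, Definition 4.8], $p$ is *relatively well-behaved* over $\mathcal G$ if each $g\in\mathcal G$ has constants $C_1\in(0,1)$ and $C_2>0$ such that every slice $f$ of $g$ satisfies
$$p(f<0)\le C_1\ \Longrightarrow\ \int f^-dp\le C_2\,p(f<0)\int f\,dp.$$
Slices in the first variable suffice here, since $\mathcal G$ is closed under permuting variables.

**Theorem 6.1.** *For a template language $\mathcal G$, the following are equivalent.*

- *(a) $\mathcal G$ is sound.*
- *(b) No member of $\mathcal G$ spikes under a discrete bounded-support distribution.*
- *(c) For every $g\in\mathcal G$ and every non-empty compact $K\subset\mathbb R$, the functions $g_y/\|g_y\|_K$ with $\|g_y\|_K>0$ are equicontinuous on $K$.*
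- *(d) Every bounded-support distribution is relatively well-behaved over $\mathcal G$.*

*Proof.* **(a)⇒(b)** is Proposition 4.2.

**(b)⇒(c).** We first show that every $g\in\mathcal G$ and $K$ admit a finite $F\subseteq K$ and a constant $C$ with
$$\|g_y\|_K\le C\|g_y\|_F\qquad\text{for all }y.\tag{10}$$
Suppose not, and pick any $x_1\in K$. For $n\ge2$, put $E_n=\{x_1,\dots,x_{n-1}\}$ and choose $x_n\in K$ and $y_n$ with $|g(x_n,y_n)|>2^n\|g_{y_n}\|_{E_n}$. Let $p$ give mass $2^{-n}$ to $x_n$. Then $p(E_n)\to1$ and $\int g_{y_n}^2dp>2^n\|g_{y_n}\|_{E_n}^2$. So $g$ spikes, contrary to (b).

Now fix $g\in\mathcal G$. We apply (10) to the template $a\,g(x+c,y)-a'g(x+c',y')$.

To see that a slice $f=g_y$ is continuous, take $F$ and $C$ for $K=[-R,R]$. Partition $\mathbb R^F$ into countably many cubes of side $\varepsilon$. Under the Borel map $c\mapsto(f(z+c))_{z\in F}$ on $[0,1]$, some cube has a preimage $B$ of positive Lebesgue measure. For $c,c'\in B$, (10) gives
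$$\|f(\cdot+c)-f(\cdot+c')\|_{[R]}\le C\varepsilon.$$
By Steinhaus' theorem, $B-B$ contains a neighbourhood of $0$. Hence $|f(t+h)-f(t)|\le C\varepsilon$ for all $|t|\le R-1$ and all sufficiently small $h$. So $f$ is continuous.

Finally, take $F$ and $C$ for an arbitrary compact $K$. Any two normalized slices $u,u'$ satisfy $\|u-u'\|_K\le C\|u-u'\|_F$, and their restrictions to $F$ lie in $[-1,1]^F$. The normalized slices are therefore totally bounded in $C(K)$, and so equicontinuous.

**(c)⇒(d).** Let $K$ be the support of $p$. By (c), there is $r>0$ such that each normalized slice has absolute value at least $\frac12$ on $K\cap(x_0-r,x_0+r)$ for some $x_0\in K$. By compactness, the masses of these sets are bounded below uniformly in $x_0$. So there is $M\ge1$ with $\|f\|_K\le M\int|f|\,dp$ for all slices $f$.

We finish as in [19, Proposition 4.9]. If $q=p(f<0)\le1/(4M)$, then
$$\int f^-dp\le qM\Big(\int f\,dp+2\int f^-dp\Big)\le qM\int f\,dp+\tfrac12\int f^-dp.$$
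So $C_1=1/(4M)$ and $C_2=2M$ work.

**(d)⇒(a).** We use the Robbins–Siegmund theorem [16]. It states that if non-negative adapted processes satisfy $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le(1+\beta_t)Y_t-\zeta_t$, then almost surely on $\{\sum\beta_t<\infty\}$, the process $Y_t$ has a finite limit and $\sum\zeta_t<\infty$.

Let $\eta$ be a lazy SSM in $\mathcal G$. Choose $C_1$ and $C_2$ that serve the finitely many locations, variables and sampling distributions. Take $C_1$ smaller than every positive probability in a random choice of location. Then every transition $\mu=P(s,\alpha)$ with $q=\mu(\eta<0)\le C_1$ satisfies
$$\int\eta^+d\mu\le(1+C_2q)\int\eta\,d\mu.\tag{11}$$
For a sampling step this is (d). For any other step, $q\le C_1$ forces $q=0$.

Fix an initial state and a deterministic scheduler. Let $q_t=\mathbb P(\eta(s_{t+1})<0\mid\mathcal F_t)$, and let $W$ be the event that the run violates the Streett pair. After the last visit to $S_{\mathsf{Inf}}$, a negative value of $\eta$ would persist and prevent further visits to $S_{\mathsf{Fin}}$. So almost surely on $W$, $\eta(s_t)$ is negative only finitely often. By Lévy's conditional Borel–Cantelli lemma, $\sum q_t<\infty$ almost surely on $W$.

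Call a time $t$ *good* if $s_t\notin S_{\mathsf{Inf}}$, $\eta(s_t)\ge0$ and $q_t\le C_1$. Fix $k$. For $t\ge k$, let $I_t$ indicate that all times in $[k,t]$ are good, and put $Y_t=I_t\eta(s_t)\ge0$. Since $Y_{t+1}\le I_t\eta^+(s_{t+1})$, (11) gives
$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le(1+C_2q_t)Y_t-I_t\,\mathbf 1[s_t\in S_{\mathsf{Fin}}]\,\gamma(Y_t).$$
Almost surely on $W$, the sequence $Y_t$ is therefore bounded and the subtracted terms are summable. As $\gamma(Y_t)\ge\gamma(\sup_tY_t)>0$, only finitely many of these terms are non-zero. This holds for every $k$.

But almost surely on $W$, some $k$ has $I_t=1$ for all $t\ge k$, and $S_{\mathsf{Fin}}$ is visited infinitely often. Hence $\mathbb P(W)=0$. ∎

By the decomposition in [19, Section 6], the same criterion governs lazy lexicographic SSMs and lazy progress-measure supermartingales.

### 6.2 Sound Languages and Their Coverage

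**Corollary 6.2.** *Every univariate member $\varphi$ of a sound template language is $C^\infty$.*

*Proof.* By (c), $\varphi$ is continuous. The function $\Delta_h^k\varphi(x)$ is a template in $(x,h)$. So for each $k$ and $R$, condition (c) gives (2) with $\delta$ independent of $h$. Lemma 5.4 and induction yield $\|\Delta_h^k\varphi\|_{[R]}=O(h^k)$ as $h\downarrow0$, for all $k$ and $R$. Now $h^{-k}\Delta_h^k\varphi$ converges to the $k$-th distributional derivative of $\varphi$. All these derivatives are thus locally bounded functions, so $\varphi$ is $C^\infty$. ∎

Smoothness is not enough. Let $\varphi$ be $e^{-t^2/2}$ or the GELU function $t\,\Phi(t)$, where $\Phi$ is the standard normal distribution function. In both cases, $|\varphi(t)|$ is asymptotic to a constant multiple of $e^{-t^2/2}$ as $t\to-\infty$. Normalize the slices $\varphi(x-c)$ on $[0,1]$ and let $c\to\infty$. Their absolute values tend to $1$ at $x=1$ and to $0$ elsewhere, so (c) fails.

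For the positive direction we use functions governed by differential equations with bounded coefficients.

**Definition 6.3.** Let $\mathcal N$ consist of the functions $g=Q(u,w)$, where $Q$ is a polynomial, $u:\mathbb R^k\to\mathbb R^r$ and $w:\mathbb R^k\to\mathbb R^s$ are $C^1$, $u$ is bounded, and
$$\partial_iu=V_i(u),\qquad\partial_iw=A_i(u)\,w\qquad(1\le i\le k)$$
for some polynomial maps $V_i$ and polynomial matrices $A_i$.

Taking $w=(1,x_1,\dots,x_k)$ gives all polynomials. Concatenating systems gives closure under sums and products, and the chain rule gives closure under affine substitution. So $\mathcal N$ is a template language.

**Theorem 6.4.** *The language $\mathcal N$ is sound.*

*Proof.* We verify (c) for $g=Q(u,w)$. Consider the derivation
$$\mathsf D=V_1(u)\cdot\nabla_u+(A_1(u)w)\cdot\nabla_w .$$
Each slice $f$ of $g$ satisfies $f^{(j)}=(\mathsf D^jQ)(u,w)$. Since $\mathsf D$ does not raise the degree in $w$, all $\mathsf D^jQ$ lie in one finitely generated $\mathbb R[u]$-module. By Hilbert's basis theorem, there are $N\ge2$ and polynomials $R_j$ with $\mathsf D^NQ=\sum_{j<N}R_j(u)\,\mathsf D^jQ$. As $u$ is bounded, there is $C$ such that every slice satisfies
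$$|f^{(N)}|\le C\sum_{j<N}|f^{(j)}|.\tag{12}$$

Condition (c) is trivial for finite $K$. Otherwise, let $x_0$ be an accumulation point of $K$ and let $I\supseteq K$ be a compact interval. Put $J_f=(f,f',\dots,f^{(N-1)})$. By (12) and Grönwall's inequality, $\sup_I|J_f|\le C'|J_f(x_0)|$ uniformly over slices.

We claim that also $|J_f(x_0)|\le C''\|f\|_K$ uniformly over slices. If not, there are scalar multiples $f_k$ of slices with $|J_{f_k}(x_0)|=1$ and $\|f_k\|_K\to0$. Their derivatives up to order $N$ are uniformly bounded on $I$. A subsequence therefore converges in $C^{N-1}(I)$ to some $f$ that vanishes on $K$ and has $|J_f(x_0)|=1$. By Rolle's theorem, the zeros of each $f^{(j)}$ with $j<N$ accumulate at $x_0$. Thus $J_f(x_0)=0$, a contradiction.

Hence $\|f'\|_I\le C'C''\|f\|_K$ for all slices, which gives (c). ∎

**Example 6.5.** The bounded functions $\sin$ and $\cos$ satisfy a polynomial system, and so do $\tanh$ and the logistic function $\sigma$. For $u_1=1/(1+t^2)$ and $u_2=t/(1+t^2)$ we have $u_1'=-2u_1u_2$, $u_2'=u_1^2-u_2^2$ and $\arctan'=u_1$. As components of $w$ we may take $1$, $t$, $e^t$ and the softplus function $\log(1+e^t)$, whose derivative is $\sigma$. So $\mathcal N$ contains all these functions, and SiLU$(t)=t\sigma(t)$.

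It also contains every tanh network with fixed weights, of any depth. If the partial derivatives of a pre-activation $z$ are polynomials in $u$, then $\tanh z$ can be appended to $u$, and we proceed layer by layer. △

## 7 Related Work

The closest work is [19]. Program MDPs, lazy SSMs and relative well-behavedness come from there, as does the computation that ends our proof of (c)⇒(d). That paper obtains its norm inequality from the finite dimension of polynomial spaces and concludes with a fractional-power transform. We use equicontinuity and the Robbins–Siegmund theorem instead. Lazy certificates originate in [18]. The unsoundness caused by rare negative values was observed in [9, 7], and Proposition 4.2 follows that pattern. Our contribution is to identify the templates that can produce it.

Other work relaxes different assumptions. Huang et al. [10] replace non-negativity by bounded differences. Schreuder et al. [17] study optional stopping for polynomial martingales under unbounded-support sampling. Complete certificates for ω-regular properties are developed in [3, 12]. None of these classifies templates for lazy certificates.

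Theorem 5.1 resembles the dichotomy of Leshno et al. [13], under which exactly the non-polynomial continuous activations give universal approximation. Their networks grow in size, whereas a template is fixed; Yarotsky [22] studies how restrictive fixed size can be. Several of our tools have precedents. Inequality (10) says that $F$ is a norming set [5]. Averaging a finite-set inequality over translates, similar to the derivation of (5), is used in sampling discretization [11]. Nearly orthogonal ridge functions underlie Barron's lower bound for linear approximation [4]. The ascending-chain argument in Theorem 6.4 is standard for polynomial vector fields [14, 15].

## 8 Conclusion

For template languages closed under polynomial substitution, the bounded-support soundness theorem of Takisaka, Qing and Zhang cannot be extended by a single function, and one fixed distribution witnesses this. With only affine substitution, the theorem extends exactly to the languages with equicontinuous normalized slices, which include many smooth transcendental templates. We have not addressed the synthesis of certificates in these larger languages.
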